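\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[top=2.5cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mr}{\mathsf{minrk}_{\F}}
\newcommand{\cc}{\mathsf{cc}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\nin}{\noindent}
\newcommand{\et}{\emph{et al.}}

\begin{document}

\title{Min-Rank Equals Clique Cover Number for Planar Graphs and for Graphs Excluding $K_5$ or $K_{3,3}$ as a Minor}
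\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{min-rank} of a graph, defined by Haemers (1978), is the length of an optimal scalar linear index code for that graph. It never exceeds the clique cover number. Berliner and Langberg (2011) showed that the two parameters agree on outerplanar graphs, and Dau and Chee (2013) studied the min-ranks of graphs assembled from tractable pieces along a tree.

We prove that, over every field, the min-rank of every planar graph equals its clique cover number. By gluing planar pieces along a tree, we then obtain the same equality for all graphs with no $K_5$ minor and for all graphs with no $K_{3,3}$ minor. Hence a scalar linear index code can beat the best clique cover of an undirected graph only if both Kuratowski graphs are minors of it. The statement becomes false if $K_5$ is replaced by $K_7$.
\end{abstract}

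\section{Introduction}

\subsection{Background}

In Index Coding with Side Information (ICSI), proposed by Birk and Kol~\cite{BK}, a sender serves $n$ receivers over a broadcast channel. Each receiver wants one message and already holds some of the others. When this knowledge is symmetric, it is recorded by an undirected graph $\G$. The simplest code splits $\G$ into cliques and broadcasts one sum per clique, at a cost equal to the clique cover number $\cc(\G)$. Bar-Yossef {\et}~\cite{BBJK} showed that the cost of the best scalar linear code is the min-rank $\mr(\G)$, a parameter that Haemers~\cite{H78} had used to bound the Shannon capacity. With $\alpha$ denoting the independence number,
\begin{equation}\label{eq:sandwich}
\alpha(\G) \leq \mr(\G) \leq \cc(\G).
\end{equation}
Both inequalities can be strict. The min-rank is NP-hard to compute (Peeters~\cite{P96}), and it can depend heavily on the field (Lubetzky and Stav~\cite{LS}).

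Exact results concern special families. The second inequality in~\eqref{eq:sandwich} is tight for perfect graphs, and for odd cycles and their complements~\cite{BBJK}. Berliner and Langberg~\cite{BL} (see also~\cite{B13}) proved that it is tight for outerplanar graphs. Building on their work, Dau and Chee~\cite{DC} computed in polynomial time the min-ranks of graphs with \emph{simple tree structures}, in which tractable pieces, each with boundedly many connectors, are joined by single edges. They asked what happens when the pieces are joined more tightly. For a fixed finite field $\F_q$, Perles and Weinstein~\cite{PW} recently gave an algorithm with running time $q^{O(w^2)}\mathrm{poly}(n)$ on graphs of treewidth $w$.

Planar graphs need not be perfect and have unbounded treewidth, so these results do not describe their min-ranks. For planar side information, Arbabjolfaei and Kim~\cite{AK} approximated the optimal rate of general index codes within a factor of four. Mazumdar, McGregor, and Vorotnikova~\cite{MMV} improved the factor to two and gave an approximation scheme for each fixed alphabet. Yu and Neely~\cite{YN} obtained an exact result under a different hypothesis, the planarity of a bipartite digraph of packets and users.

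\subsection{Our Contribution}

We determine the min-rank of every planar graph, and of two larger families.

\begin{theorem}\label{thm:main}
Let $\F$ be any field. If a graph $\G$ has no $K_5$ minor, or has no $K_{3,3}$ minor, then
\[
\mr(\G) = \cc(\G).
\]
In particular, this holds for every planar graph.
\end{theorem}

On these graphs the min-rank is therefore the same over all fields, and plain sums over cliques are optimal among scalar linear codes. We make no claim about vector or nonlinear codes. Example~\ref{ex:fifteen} shows that the equality fails, over every field, for a graph with no $K_7$ minor. Thus $K_6$ is the only excluded complete minor for which the question remains undecided.

The clique cover number is NP-hard to compute on planar graphs~\cite{Cer}. Unless $\mathrm{P}=\mathrm{NP}$, then, no efficiently computable lower bound can match it on all of them. Our proof extracts a clique cover from the matrix itself. For planar graphs we prove a stronger statement, in which some vertices on the outer face are only required to carry linearly independent vectors. Strengthening an induction on the outer face is a familiar device, used notably by Thomassen~\cite{T94} for list coloring.

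For the two larger families we use tree structures in the spirit of~\cite{DC}, except that neighboring pieces now share two or three vertices. Wagner's theorems provide such structures. The stronger planar statement limits how a piece can interact with the rest of the graph, and allows us to replace pieces by small gadgets. This general way of passing from planar to $K_5$-minor-free graphs is standard; see, for instance, Barahona~\cite{Bar}.

\subsection{Organization}

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:icsi} recalls the ICSI problem. Planar graphs are treated in Section~\ref{sec:planar}, and Theorem~\ref{thm:main} is proved in Section~\ref{sec:tree}. Section~\ref{sec:comp} lists computational consequences, and Section~\ref{sec:open} contains open problems.

\section{Notation and Definitions}\label{sec:notation}

Throughout, $\F$ is an arbitrary field and $[n]=\{1,\ldots,n\}$. The sub-matrix of $\bM$ with rows in $X$ and columns in $Y$ is written $\bM_{X,Y}$.

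Graphs $\G=(V,E)$ are finite, simple, and undirected. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. For $X\subseteq V$, the set $N(X)$ consists of the vertices outside $X$ that have a neighbor in $X$. The subgraph induced by $X$ is $\G[X]$, and $\G-X=\G[V\setminus X]$. The \emph{clique cover number} $\cc(\G)$ is the least number of cliques whose union is $V$. We abbreviate $\cc(\G[X])$ to $\cc(X)$. Clearly
\begin{equation}\label{eq:subadd}
\cc(\G)\leq \cc(X)+\cc(\G-X),
\end{equation}
and deleting edges cannot decrease $\cc$.

A \emph{minor} of $\G$ is a graph obtained from a subgraph of $\G$ by contracting edges. A \emph{plane graph} is a graph drawn in the plane without crossings. Its vertices on the unbounded face are called \emph{outer}. The \emph{Wagner graph} $V_8$ has vertex set $\mathbb{Z}_8$, with $i$ adjacent to $i\pm1$ and $i+4$.

\section{The Index Coding with Side Information Problem}\label{sec:icsi}

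In the instance described by $\G=(V,E)$, the sender holds a message $x_v\in\F$ for each $v\in V$. Receiver $v$ wants $x_v$ and knows $x_u$ for all $u\in N(v)$. A \emph{scalar linear index code} of length $r$ is a list of $r$ linear combinations of the messages from which every receiver, using its side information, can recover the message it wants.

\begin{definition}[\cite{H78}]
A matrix $\bM\in\F^{V\times V}$ \emph{fits} $\G$ if its diagonal entries are nonzero and $\bM_{u,v}=0$ whenever $v\notin N[u]$. The \emph{min-rank} $\mr(\G)$ is the least rank of a matrix that fits $\G$.
\end{definition}

\begin{theorem}[\cite{BBJK,LS}]
Over a finite field $\F$, the shortest scalar linear index code for $\G$ has length $\mr(\G)$.
\end{theorem}

A partition into $r$ cliques gives a fitting matrix made of $r$ all-one blocks, which proves $\mr(\G)\leq\cc(\G)$. The next example shows how a linear code can do better.

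\begin{example}\label{ex:fifteen}
Take fifteen vertices $t_i,p_i,q_i$ ($i\in[5]$), with edges $t_ip_i$, $p_iq_i$, and $t_iq_j$ for $i\neq j$. This graph is triangle-free, so its clique cover number is at least $8$. The sender broadcasts the seven sums
\[
y_i=x_{t_i}+x_{p_i}+x_{q_i}\ \ (i\in[5]),\qquad y'=\sum_j x_{t_j},\qquad y''=\sum_j x_{q_j}.
\]
Receiver $p_i$ decodes from $y_i$, receiver $q_i$ from $y_i-y'$, and receiver $t_i$ from $y_i-y''$. The coefficient vectors of these fifteen forms are the rows of a fitting matrix, so the min-rank is at most $7$ over every field. The graph is a subdivision of $K_{5,5}$. It has treewidth five, and hence no $K_7$ minor. It is an induced subgraph of the complement of the Schl\"afli graph, for which Haemers~\cite{H79} found a fitting matrix of rank seven.
\end{example}

\section{On Min-Ranks of Planar Graphs}\label{sec:planar}

\subsection{Anchored Representations}

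Factoring a fitting matrix assigns a vector and a linear form to each vertex, as in~\cite{P96}. We allow some of the vertices to have no form.

\begin{definition}
Let $B$ be an independent set of $\G=(V,E)$, whose members we call \emph{anchors}, and let $U=V\setminus B$. A \emph{$B$-representation} of $\G$ of dimension $r$ consists of vectors $a_v$ ($v\in V$) in an $r$-dimensional space $L$ over $\F$, and linear forms $b_u$ ($u\in U$) on $L$, such that:
\begin{enumerate}
\item[(R1)] $b_u(a_u)\neq0$ for every $u\in U$;
\item[(R2)] $b_u(a_v)=0$ whenever $u\in U$ and $v\notin N[u]$;
\item[(R3)] the vectors $a_o$ ($o\in B$) are linearly independent.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:anchor}
Let $\G$ be a plane graph and let $B$ be an independent set of outer vertices. If $\G$ has a $B$-representation of dimension $r$, then $\cc(\G)\leq r$.
\end{theorem}

A fitting matrix of rank $r$ gives a $\varnothing$-representation of dimension $r$: let $L$ be its column space, $a_v$ its $v$th column, and $b_u$ the $u$th coordinate. So the theorem has the following consequence.

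\begin{corollary}\label{cor:planar}
Every planar graph $\G$ satisfies $\mr(\G)=\cc(\G)$.
\end{corollary}

For the rest of this section, suppose that $\G$, $B$, and $r$ form a counterexample to Theorem~\ref{thm:anchor} with $|V|+|E|+|U|$ minimum, and fix a representation. Let $W$ be the span of the anchor vectors. For $s\in W$, let $s(o)$ be the coefficient of $a_o$ in $s$, and let
\[
\supp(s)=\{u\in U:\ b_u(s)\neq0\}.
\]
We call $s\in W$ a \emph{witness} for $z\in U$ if $z\in\supp(s)\subseteq N[z]$.

\begin{lemma}\label{lem:minimal}
The following statements hold.
\begin{enumerate}
\item[(M1)] There are no anchor $o$ and vertex $v\neq o$ with $N[o]\subseteq N[v]$. Every anchor has degree at least two.
\item[(M2)] $\supp(a_o)=N(o)$ for every anchor $o$.
\item[(M3)] Every outer vertex in $U$ has a witness.
\item[(M4)] If $s$ is a witness and $o$ is an anchor, then $\supp(s)\not\subseteq N(o)$.
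\end{enumerate}
\end{lemma}

\begin{proof}
Note that outer vertices stay outer when other vertices or edges are deleted.

(M1) If $N[o]\subseteq N[v]$, then $v\in U$. By minimality $\G-v$ is covered by $r$ cliques, and $v$ can be added to one that contains $o$. This contradiction also excludes anchors of degree one. If $o$ is isolated, then every $b_u$ vanishes on $a_o$. Passing to $L/\langle a_o\rangle$ gives a $(B\setminus\{o\})$-representation of $\G-o$ of dimension $r-1$, and again $\cc(\G)\leq r$.

(M2) If $u\in N(o)$ and $b_u(a_o)=0$, then deleting the edge $ou$ gives a smaller counterexample. This argument applies to \emph{every} $B$-representation of $\G$ of dimension $r$.

(M3) Let $z\in U$ be outer. If $a_z\notin W$, delete the edges between $z$ and $B$, discard $b_z$, and make $z$ an anchor. This gives a smaller counterexample. So $a_z\in W$, and $a_z$ is a witness for $z$.

(M4) Suppose that $s$ is a witness for $z$ and $\supp(s)\subseteq N(o)$. If $s$ is a multiple of $a_o$, then $z\in N(o)\subseteq N[z]$, contrary to (M1). Otherwise $s'=s-s(o)a_o$ is nonzero, and $\supp(s')\subseteq N(o)$. If some $u$ lies in $\supp(s')$, replace $a_o$ by the vector $a_o-\lambda s'$ on which $b_u$ vanishes. If $\supp(s')=\varnothing$, choose an anchor $o'$ with $s'(o')\neq0$ and replace $a_{o'}$ by $s'$. In both cases we obtain a $B$-representation that violates (M2).
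\end{proof}

\subsection{Frames}

We now isolate a small part of the outer face that carries its own witnesses.

\begin{definition}
A \emph{frame} is a pair $(A,Y)$, where $A\subseteq B$ and $Y\subseteq U$ is a nonempty set of outer vertices, such that:
\begin{enumerate}
\item[(F1)] every $z\in Y$ has a witness $s_z$ in the span of $\{a_o:\ o\in A\}$;
\item[(F2)] every $o\in A$ has at least two neighbors in $Y$.
\end{enumerate}
\end{definition}

An outer vertex of degree at least two has two outer neighbors. Hence, by (M1) and (M3), the set $B$ and the set of all outer vertices in $U$ form a frame. Fix a frame $(A,Y)$ with $|A|+|Y|$ minimum, together with witnesses $s_z$, and put $\HH=\G[A\cup Y]$.

For $u\in U$ and $z\in Y$ we have
\begin{equation}\label{eq:expand}
b_u(s_z)=\sum_{o\in A\cap N(u)} s_z(o)\,b_u(a_o),
\end{equation}
where each factor $b_u(a_o)$ is nonzero by (M2). So every member of $\supp(s_z)$, including $z$, has a neighbor in $A$. We call $u\in U$ \emph{private} to $o$ if $A\cap N(u)=\{o\}$. By~\eqref{eq:expand}:
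\begin{enumerate}
\item[(P)] If $u$ is private to $o$ and $z\in Y$, then $s_z(o)\neq0$ if and only if $u\in\supp(s_z)$. In that case $u\in N[z]$.
\end{enumerate}

Suppose that $A'\subseteq A$ is nonempty, that $Y'\subsetneq Y$ has no neighbor in $A\setminus A'$, and that every $z\in Y\setminus Y'$ has a witness in the span of $\{a_o:\ o\in A\setminus A'\}$. Then $(A\setminus A',Y\setminus Y')$ is a smaller frame, which is impossible. We refer to this contradiction as \emph{pruning} $A'\cup Y'$.

\begin{lemma}\label{lem:degree}
Every vertex of $\HH$ has degree at least two in $\HH$. No two adjacent vertices of $Y$ both have degree two in $\HH$.
\end{lemma}

\begin{proof}
By (F2), a vertex $z$ of degree less than two lies in $Y$. Its only neighbor in $\HH$ is then an anchor $o$. By (P), $s_w(o)=0$ for all $w\in Y\setminus\{z\}$, and this set is nonempty by (F2). So $\{o,z\}$ can be pruned.

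Next let $z,z'\in Y$ be adjacent and of degree two. They are private to anchors $o$ and $o'$, possibly equal. By (P), $s_w(o)=s_w(o')=0$ for all $w\in Y\setminus\{z,z'\}$. So $\{o,o',z,z'\}$ can be pruned, unless $Y=\{z,z'\}$. In that case (F2) forces $A=\{o\}$. Then $\supp(s_z)\subseteq N(o)$, contrary to (M4).
\end{proof}

All vertices of $\HH$ are outer. We may therefore regard $\G$ as drawn in a closed disc whose boundary circle meets the drawing exactly in the vertices of $\HH$. (On the sphere, join a point of the outer face to these vertices by a star, and cut along the star.) We use two topological facts.
\begin{enumerate}
\item[(X1)] If distinct vertices $h_1,h_2,h_3,h_4$ of $\HH$ occur in this order on the circle, then every $h_1$--$h_3$ path in $\G$ meets every $h_2$--$h_4$ path.
\item[(X2)] Three vertices of $\HH$ have at most one common neighbor outside $\HH$.
\end{enumerate}
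The first is a consequence of the Jordan curve theorem. If the second failed, a new vertex outside the disc would complete a plane drawing of $K_{3,3}$.

\begin{lemma}\label{lem:ear}
There is a path $Q=(x,q_1,\ldots,q_m,y)$ in $\HH$, with $m\geq1$, whose vertices are consecutive on the circle, such that:
\begin{enumerate}
\item $x$ and $y$ are adjacent;
\item each $q_i$ has degree two in $\HH$;
\item if $u\in U\setminus Y$ is adjacent to some $q_i$, then all neighbors of $u$ in $\HH$ lie on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The graph $\HH$ has an edge and at least three vertices. Choose an edge $xy$ of $\HH$ and an open arc of the circle between $x$ and $y$ that contains a vertex of $\HH$, with as few such vertices as possible. Call them $q_1,\ldots,q_m$, in order from $x$ to $y$. By (X1), every neighbor of $q_i$ in $\HH$ lies on the closed arc. By the choice of the arc, it is next to $q_i$ there. By Lemma~\ref{lem:degree}, both vertices next to $q_i$ are its neighbors. This gives the path and the first two properties. The third follows from (X1), applied to the edge $xy$ and a path $(q_i,u,h)$.
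\end{proof}

We order $Q$ from left to right, and call $q_1,\ldots,q_m$ its \emph{inner} vertices. A vertex $u\in U\setminus Y$ with an inner neighbor is called \emph{enclosed}. The path $Q$ contains an anchor, because $q_1$ is either in $A$ or adjacent to a member of $A$. The next two lemmas contradict this.

\subsection{Excluding the Path $Q$}

\begin{lemma}\label{lem:one}
The path $Q$ cannot contain exactly one anchor.
\end{lemma}

\begin{proof}
Suppose that $o$ is the only anchor on $Q$. Each inner vertex in $Y$ has a neighbor in $A$, so it is next to $o$ on $Q$ and is private to $o$. An enclosed vertex with a neighbor in $A$ is also private to $o$. Up to reversing $Q$, there are four cases, in which $x,y,z,z'$ denote vertices of $Y$.

\medskip
\nin{\bf Case 1:} $Q=(x,z,o)$. Both $x$ and $z$ are adjacent to $o$. Any other member of $\supp(s_z)$ is enclosed and has a neighbor in $A$, so it is adjacent to $o$ as well. This contradicts (M4).

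\medskip
\nin{\bf Case 2:} $Q=(x,o,y)$. If $s_w(o)=0$ for all $w\in Y$, we can prune $\{o\}$. So let $s_w(o)\neq0$. Every $u\in N(o)\setminus\{x,y\}$ is enclosed and private to $o$, and is therefore adjacent to $w$ by (P). If there is no such $u$, then $N[o]\subseteq N[x]$. If there is one, then $w$ lies on $Q$, so $w\in\{x,y\}$ and $N[o]\subseteq N[w]$. Both conclusions contradict (M1).

\medskip
\nin{\bf Case 3:} $Q=(x,z,o,y)$. As $z$ is private to $o$, (P) gives $s_w(o)=0$ for all $w\in Y\setminus\{x,z\}$. Put $s=s_x-s_x(o)a_o$. For $u\notin N(o)$, and in particular for $u=x$, we have $b_u(s)=b_u(s_x)$. Every $u\in N(o)\setminus\{y\}$ is private to $o$, so $b_u(s)=0$. Finally $y\in N[x]$. Hence $s$ is a witness for $x$ with $s(o)=0$, and $\{o,z\}$ can be pruned.

\medskip
\nin{\bf Case 4:} $Q=(x,z,o,z',y)$. By (P), first $s_z(o)\neq0$ and then $z'\in N[z]$. But the only neighbors of $z$ in $\HH$ are $x$ and $o$.
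\end{proof}

\begin{lemma}\label{lem:many}
The path $Q$ cannot contain two or more anchors.
\end{lemma}

\begin{proof}
Let $o_1,\ldots,o_k$ be the anchors on $Q$ from left to right, where $k\geq2$. Since $B$ is independent, Lemma~\ref{lem:degree} shows that exactly one vertex $c_i\in Y$ lies between $o_i$ and $o_{i+1}$. These two anchors are its only neighbors in $\HH$. Put $C=\{c_1,\ldots,c_{k-1}\}$.

Rescale $a_{o_2},\ldots,a_{o_k}$ in turn so that $b_{c_i}(a_{o_{i+1}})=-b_{c_i}(a_{o_i})$ for each $i$. If $w\in Y\setminus\{c_i\}$, then $c_i\notin N[w]$, so~\eqref{eq:expand} gives $s_w(o_i)=s_w(o_{i+1})$. Consequently:
\begin{itemize}
\item for $w\in Y\setminus C$, the vector $s_w$ has the same coefficient at all of $o_1,\ldots,o_k$;
\item the vector $s_{c_i}$ has one coefficient $\lambda_i$ at $o_1,\ldots,o_i$, and one coefficient $\mu_i$ at $o_{i+1},\ldots,o_k$.
\end{itemize}
The set $Y\setminus C$ is nonempty, by (F2) applied to $o_1$. Since $\{o_1,\ldots,o_k\}\cup C$ cannot be pruned, there is $z\in Y\setminus C$ for which the common coefficient of $s_z$ is nonzero.

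For an enclosed vertex $u$, let $\tau(u)=\sum_{i=1}^k b_u(a_{o_i})$. All neighbors of $u$ in $A$ lie on $Q$. Hence $\tau(u)\neq0$ implies $b_u(s_z)\neq0$, and so implies that $u$ is adjacent to $z$.

By (M4), there are vertices
\[
u_1\in\supp(s_{c_1})\setminus N(o_1),\qquad u_2\in\supp(s_{c_{k-1}})\setminus N(o_k).
\]
They are adjacent to $c_1$ and $c_{k-1}$ respectively, so they are enclosed. By~\eqref{eq:expand},
\begin{equation}\label{eq:nonzero}
\mu_1\tau(u_1)=b_{u_1}(s_{c_1})\neq0,\qquad \lambda_{k-1}\tau(u_2)=b_{u_2}(s_{c_{k-1}})\neq0.
\end{equation}
Thus both are adjacent to $z$, and $z$ lies on $Q$. The situation is symmetric under reversing $Q$, so we may assume that $z$ lies to the right of $o_k$. Then $o_k$ is an inner vertex.

\medskip
\nin{\bf Case 1:} $k=2$. Let $z'\in Y$ be the vertex that follows $o_2$ on $Q$. Either $z'=z$, or $z'$ is inner and private to $o_2$. In both cases $s_{z'}(o_2)\neq0$.

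Let $u\in N(o_2)\setminus\{c_1,z'\}$. Then $u$ is enclosed and $u\neq u_2$. By (X1) and the path $(c_1,u_2,z)$, the vertex $u$ is not adjacent to $o_1$. So it is private to $o_2$. As $\mu_1\neq0$ and $s_{z'}(o_2)\neq0$, (P) shows that $u$ is adjacent to $c_1$ and $z'$. By (X2), there is at most one such $u$. The vertex $u_1$ is one, since it has a neighbor in $A$ other than $o_1$. Therefore
\[
N[o_2]=\{o_2,c_1,z',u_1\}\subseteq N[u_1],
\]
contrary to (M1).

\medskip
\nin{\bf Case 2:} $k\geq3$. The vertex $u_1$ is adjacent to some $o_j$ with $j\geq2$. If $j=k$, then $u_1\neq u_2$, and the paths $(c_1,u_1,o_k)$ and $(c_{k-1},u_2,z)$ violate (X1). So $2\leq j\leq k-1$.

By (M4), there is a vertex $u\in\supp(s_{c_{j-1}})\setminus N(o_j)$. It is adjacent to $c_{j-1}$, is enclosed, and differs from $u_1$. By (X1) and the path $(o_j,u_1,z)$, it has no neighbor on $Q$ strictly between $o_j$ and $z$. Its neighbors in $A$ are therefore among $o_1,\ldots,o_{j-1}$. Hence $\lambda_{j-1}\tau(u)=b_u(s_{c_{j-1}})\neq0$, and by~\eqref{eq:nonzero},
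\[
b_u(s_{c_{k-1}})=\lambda_{k-1}\tau(u)\neq0.
\]
So $u$ is adjacent to $c_{k-1}$. But $c_{k-1}$ lies strictly between $o_j$ and $z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
A minimum counterexample contains the path $Q$ of Lemma~\ref{lem:ear}, and $Q$ contains an anchor. Lemmas~\ref{lem:one} and~\ref{lem:many} show that this is impossible.
\end{proof}

\section{On Min-Ranks of Graphs with Planar Tree Structures}\label{sec:tree}

\subsection{Tree Structures and Obstructions}

A graph is obtained from two graphs by \emph{pasting} along a complete graph $K$ if it is their union and $K$ is their intersection. We rely on the following classical results; for the first, see also~\cite[Theorem~7.3.4]{D}.

\begin{theorem}[Wagner~\cite{W1,W2}, Hall~\cite{Hall}]\label{thm:wagner}
Let $\G$ have at least four vertices.
\begin{enumerate}
\item If $\G$ has no $K_5$ minor, then it is a spanning subgraph of a graph built from plane triangulations and copies of $V_8$ by repeated pasting along edges and triangles.
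\item If $\G$ has no $K_{3,3}$ minor, then it is a spanning subgraph of a graph built from plane triangulations and copies of $K_5$ by repeated pasting along edges.
\end{enumerate}
\end{theorem}

Call $\G$ an \emph{obstruction} if $\mr(\G)<\cc(\G)$, while the two parameters agree on every proper minor of $\G$. Both families in Theorem~\ref{thm:main} are closed under minors, so it suffices to show that neither contains an obstruction.

Throughout this section, $\G=(V,E)$ is an obstruction and $\bM$ is a matrix that fits $\G$ with $\rank(\bM)<\cc(\G)$. The transpose of $\bM$ is another such matrix, so each statement about rows has a counterpart about columns.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(O1)] For each edge $uv$, at least one of $\bM_{u,v}$ and $\bM_{v,u}$ is nonzero.
\item[(O2)] For nonempty $X\subseteq V$, the vectors in the row space of $\bM$ that vanish outside $X$ form a space of dimension less than $\cc(X)$.
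\item[(O3)] For nonempty $X\subsetneq V$, the edges between $X$ and $V\setminus X$ do not form a (possibly empty) matching.
\end{enumerate}
\end{lemma}

\begin{proof}
If (O1) fails, then $\bM$ fits the proper minor $\G-uv$, and $\cc(\G)\leq\cc(\G-uv)\leq\rank(\bM)$.

If $d$ is the dimension in (O2), then
\[
\cc(\G)>\rank(\bM)=d+\rank(\bM_{V,V\setminus X})\geq d+\cc(\G-X),
\]
and~\eqref{eq:subadd} gives $d<\cc(X)$.

Suppose that (O3) fails for $X$. Let $X_1$ be the set of $x\in X$ that have a neighbor $x'\notin X$ with $\bM_{x,x'}\neq0$. Let $X_1'$ be the set of these neighbors, and let $X_0=X\setminus X_1$. The rows indexed by $X$ vanish outside $X\cup X_1'$. On the columns $X_1'\cup X_0$ they form a block triangular matrix. Their rank is thus at least
\[
|X_1|+\rank(\bM_{X_0,X_0})\geq|X_1|+\cc(X_0)\geq\cc(X\cup X_1'),
\]
contrary to (O2).
\end{proof}

\subsection{Lobes}

Let $J$ be a nonempty proper subset of $V$. The members of $T=N(J)$ are its \emph{terminals}. Put $\kappa=\cc(J)$, and for $S\subseteq T$ let
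\[
f(S)=\cc(J\cup S)-\kappa.
\]
A terminal $t$ is \emph{free} if $f(\{t\})=0$. On the side of the matrix, put
\begin{align*}
\delta&=\rank(\bM_{J,J})-\kappa, & \rho&=\rank(\bM_{J,J\cup T})-\rank(\bM_{J,J}),\\
\varepsilon&=\delta+\rho+\sigma, & \sigma&=\rank(\bM_{J\cup T,J})-\rank(\bM_{J,J}).
\end{align*}
These numbers are nonnegative; for $\delta$, this holds because $\G[J]$ is a proper minor. Choose a nonsingular sub-matrix $\bM_{J',J''}$ of $\bM_{J,J}$ of maximum order, and set
\[
\bA=-\bM_{T,J''}\,(\bM_{J',J''})^{-1}\,\bM_{J',T},\qquad \bN=\bM_{V\setminus J,V\setminus J}.
\]
In the sum $\bN+\bA$, the matrix $\bA$ is padded with zeros. This is the usual Schur complement bookkeeping at a separator; a related form is used in~\cite{PW}. Note that $\rank(\bA)\leq\rank(\bM_{J,T})$, and that $\bA_{t,t}\neq0$ forces both $\bM_{J,t}$ and $\bM_{t,J}$ to be nonzero.

\begin{lemma}\label{lem:schur}
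We have $\varepsilon<f(T)$. If $\varepsilon=0$, then $\rank(\bM)=\kappa+\rank(\bN+\bA)$, and $\bA_{t,t}\neq0$ for each terminal $t$ with $f(T\setminus\{t\})=0$.
\end{lemma}

\begin{proof}
Let $O=V\setminus(J\cup T)$. Order the rows of the Schur complement of $\bM_{J',J''}$ in $\bM$ as $(T,O,J\setminus J')$ and its columns as $(J\setminus J'',O,T)$. It then has the form
\[
\begin{pmatrix}\bQ&*&*\\ 0&\bM_{O,O}&*\\ 0&0&\bP\end{pmatrix},\qquad \rank(\bP)=\rho,\quad \rank(\bQ)=\sigma,
\]
and its sub-matrix on $V\setminus J$ is $\bN+\bA$. Hence $\rank(\bM)\geq\kappa+\varepsilon+\cc(O)$. Since $\rank(\bM)<\cc(\G)\leq\kappa+f(T)+\cc(O)$, we obtain $\varepsilon<f(T)$.

If $\varepsilon=0$, then $\bP$ and $\bQ$ vanish, and the rank formula follows. Suppose also that $S=T\setminus\{t\}$ has $f(S)=0$ and that $\bA_{t,t}=0$. Then $\bN+\bA$ agrees with $\bM$ on the rows and columns in $O\cup\{t\}$. So $\rank(\bM)\geq\cc(J\cup S)+\cc(O\cup\{t\})\geq\cc(\G)$, a contradiction.
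\end{proof}

\begin{definition}
A \emph{lobe} is a nonempty set $J\subsetneq V$ such that $\G[J]$ is connected. It is \emph{flat} if $\G[J\cup T]$ can be drawn in a disc with $T$ on the boundary. It is \emph{tame} if
\begin{equation}\label{eq:tame}
\cc(J\cup S)\leq\rank(\bM_{J,J\cup T}),\quad\text{that is,}\quad f(S)\leq\delta+\rho,
\end{equation}
for every $S\subseteq T$ of either of the following kinds, and the same is true for the transpose of $\bM$:
\begin{enumerate}
\item[(T1)] the columns of $\bM_{J,S}$ are linearly independent;
\item[(T2)] $S$ consists of two adjacent terminals, and both columns of $\bM_{J,S}$ are nonzero.
\end{enumerate}
\end{definition}

The next lemma is where the anchors of Theorem~\ref{thm:anchor} are used again.

\begin{lemma}\label{lem:flat}
Every flat lobe is tame.
\end{lemma}

\begin{proof}
Let $L$ be the column space of $\bM_{J,J\cup T}$. Use the columns as vectors and the coordinates as forms. In case (T1), this is an $S$-representation of $\G[J\cup S]$ with the edges inside $S$ deleted. Theorem~\ref{thm:anchor} gives~\eqref{eq:tame}.

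In case (T2), let $S=\{s,t\}$. By the first case we may assume that the two columns are proportional. They then have the same support $Z\subseteq N(s)\cap N(t)$. Apply Theorem~\ref{thm:anchor} to $\G[J]$ together with a single anchor $s$ joined to $Z$. In the resulting cover, $t$ can be added to a clique containing $s$. The same arguments apply to the transpose.
\end{proof}

\begin{lemma}\label{lem:tame}
Let $J$ be a tame lobe.
\begin{enumerate}
\item Some $S\subseteq T$ satisfies $f(S)\leq\delta+\rho<|S|$. In particular, $f(T)<|T|$.
\item If $\delta=0$ and one of $\rho,\sigma$ is zero, then at least two terminals are free.
\item If $\varepsilon=0$, then all terminals are free.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ index a basis of the columns of $\bM_{J,T}$. The rows indexed by $J$ span a space of dimension $\kappa+\delta+\rho$. Its members that vanish on $T$ form a subspace of codimension $|S|$, and they vanish outside $J$. By (O2), $\delta+\rho<|S|$. By tameness, $f(S)\leq\delta+\rho$. Finally $f(T)\leq f(S)+|T\setminus S|<|T|$.

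Next suppose that $\delta=\rho=0$; the case $\delta=\sigma=0$ is its transpose. Let $T_0$ be the set of free terminals. By (T1), each $t$ with $\bM_{J,t}\neq0$ is in $T_0$. So the rows indexed by $J$, which have rank $\kappa$, vanish outside $J\cup T_0$. By (O2), $f(T_0)>0$, and therefore $|T_0|\geq2$.

If $\varepsilon=0$, then a terminal $t$ is free as soon as $\bM_{J,t}$ or $\bM_{t,J}$ is nonzero. By (O1), this covers every terminal.
\end{proof}

\begin{lemma}\label{lem:two}
A tame lobe with at most two terminals is a single vertex with two nonadjacent neighbors. No two such lobes have the same terminals.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:schur} and~\ref{lem:tame} give $0\leq\varepsilon<f(T)<|T|\leq2$. So $\varepsilon=0$, $f(T)=1$, $|T|=2$, and both terminals are free. By Lemma~\ref{lem:schur}, both diagonal entries of $\bA$ are nonzero, and hence so are both columns of $\bM_{J,T}$. Inequality~\eqref{eq:tame} fails for $S=T$. Therefore the terminals are nonadjacent, the columns are dependent, and $\rank(\bA)=1$.

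Contract $J$ to a vertex $p$ to obtain $\G'$. Extend $\bN$ to a matrix $\bM'$ fitting $\G'$, with $\bM'_{p,p}=1$ and $\bM'_{T,p}\bM'_{p,T}=-\bA$. Then
\[
\rank(\bM')=1+\rank(\bN+\bA)=\rank(\bM)-\kappa+1.
\]
In a partition of $\G'$ into cliques, the clique of $p$ contains at most one terminal. Since terminals are free, it can be replaced by $\kappa$ cliques of $\G$. So $\cc(\G)\leq\cc(\G')+\kappa-1$. If $|J|\geq2$, then $\G'$ is a proper minor, so $\cc(\G')\leq\rank(\bM')$ and $\cc(\G)\leq\rank(\bM)$. Hence $|J|=1$.

Two such vertices with the same terminals would give two independent rows that vanish outside a $4$-cycle, contrary to (O2).
\end{proof}

\begin{lemma}\label{lem:three}
No two distinct tame lobes have the same set of three terminals.
\end{lemma}

\begin{proof}
Suppose that $J_1$ and $J_2$ are such lobes, with terminal set $T$. They are distinct components of $\G-T$. We use subscripts for their parameters, and no subscript for those of $J=J_1\cup J_2$. The matrix $\bM_{J,J}$ is block diagonal. So $\kappa=\kappa_1+\kappa_2$ and $\delta=\delta_1+\delta_2$, and we may take $\bA=\bA_1+\bA_2$. Also $\rho=0$ implies $\rho_1=\rho_2=0$, and likewise for $\sigma$. Finally
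\[
f(S_1\cup S_2)\leq f_1(S_1)+f_2(S_2)\qquad(S_1,S_2\subseteq T).
\]

We first show that $\varepsilon=0$. We have $\varepsilon<f(T)\leq f_1(T)\leq2$, so it is enough to prove $f(T)\leq1$, given that $\varepsilon\leq1$. If $\delta=0$, then one of $\rho,\sigma$ is zero, so each lobe has two free terminals by Lemma~\ref{lem:tame}. Choosing a different one for each lobe gives $f(T)\leq1$. If $\delta=1$, say $\delta_1=1$, then $\rho_1=0$ and $\varepsilon_2=0$. By Lemma~\ref{lem:tame}, $f_1(S)\leq1$ for some $S$ with $|S|\geq2$, and all terminals are free for $J_2$. Again $f(T)\leq1$.

Thus $\varepsilon=0<f(T)$, and every terminal is free for both lobes. For each pair $S\subseteq T$, it follows that $f(S)=0$. It also follows that $f_i(S)>0$ for $i=1,2$, since otherwise $f(T)=0$. By Lemma~\ref{lem:schur}, all three diagonal entries of $\bA$ are nonzero. By (T1), each $\bA_i$ has rank at most one. By (T2), the terminals $t$ with $\bM_{J_i,t}\neq0$ are pairwise nonadjacent, and so are those with $\bM_{t,J_i}\neq0$.

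One of the two matrices, say $\bA_1$, has two nonzero diagonal entries. For these two terminals, both $\bM_{J_1,t}$ and $\bM_{t,J_1}$ are nonzero. For the third terminal, at least one is nonzero by (O1). Hence $T$ is an independent set.

Fix $t\in T$, and write $\bA=\bA'+\bA''$ with $\bA'=\bA_{T,t}\,\bA_{t,t}^{-1}\,\bA_{t,T}$. The matrix $\bA''$ vanishes in row and column $t$, and has rank $\rank(\bA)-1\leq1$. Form a proper minor $\G'$ by contracting $J_1$ to a vertex $p$, contracting $J_2$ to a vertex $q$, and deleting the edge $qt$. Extend $\bN$ to a matrix $\bM'$ fitting $\G'$ with
\[
\bM'_{p,p}=\bM'_{q,q}=1,\qquad \bM'_{T,p}\bM'_{p,T}=-\bA',\qquad \bM'_{T,q}\bM'_{q,T}=-\bA''.
\]
Then $\cc(\G')\leq\rank(\bM')=2+\rank(\bN+\bA)=\rank(\bM)-\kappa+2$.

In a partition of $\G'$ into cliques, the cliques of $p$ and $q$ are distinct. Each contains at most one terminal, as $T$ is independent. They can be replaced by $\kappa_1$ and $\kappa_2$ cliques of $\G$. So $\cc(\G)\leq\cc(\G')+\kappa-2\leq\rank(\bM)$, a contradiction.
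\end{proof}

We say that a pair $uv$ of nonadjacent vertices is \emph{subdivided} if some vertex of degree two has $u$ and $v$ as its neighbors. By Lemmas~\ref{lem:flat} and~\ref{lem:two}, this \emph{subdividing vertex} is unique.

\begin{lemma}\label{lem:k5}
There are no five vertices $u,v,w_1,w_2,w_3$ such that each of their nine pairs other than $uv$ is an edge or is subdivided by a further vertex, and each $w_i$ has degree four.
\end{lemma}

\begin{proof}
Suppose otherwise. Let $\Phi$ be the graph formed on the five vertices by the subdivided pairs among the nine. Let $Z$ be the set of their subdividing vertices, and let $s=|Z|$. Then $J=Z\cup\{w_1,w_2,w_3\}$ is a lobe with terminal set $T=\{u,v\}$.

The matrix $\bM_{Z,Z}$ is diagonal and nonsingular. By (O2), the row of each $p\in Z$ is nonzero in all three positions of $N[p]$. A cycle of length $\ell$ in $\Phi$ would give $\ell$ independent rows that vanish outside a $2\ell$-cycle of $\G$. So, by (O2) again, $\Phi$ is a forest.

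The row of $w_1$ is not a combination of the rows indexed by $Z$. Indeed, the columns in $Z$ show that such a combination could use only neighbors $p$ of $w_1$. If it uses the vertex $p$ that subdivides $w_1w$, then it is nonzero in column $w$, whereas $\bM_{w_1,w}=0$. Together with (O2), this gives
\begin{equation}\label{eq:k5}
s+1\leq\rank(\bM_{J,J\cup T})<\cc(J\cup T).
\end{equation}

Root each component of $\Phi$, at some $w_i$ whenever possible. Match each non-root with the vertex that subdivides its edge towards the root. These $s$ edges cover $J\cup T$ except for the roots, and any two roots other than the pair $uv$ are adjacent. By~\eqref{eq:k5}, $u$ and $v$ must be nonadjacent roots, $\cc(J\cup T)=s+2$, and $\rank(\bM_{J,J\cup T})=s+1$.

Being roots, $u$ and $v$ are isolated in $\Phi$, so their columns vanish on $Z$. In the column space of $\bM_{J,J\cup T}$, the vectors that vanish on $Z$ form a line. Hence the two columns of $\bM_{J,T}$ are dependent. The same holds for the transpose. Thus tameness has to be checked only for $|S|\leq1$. It then follows as in Lemma~\ref{lem:flat}, because $\G[J\cup\{u\}]$ and $\G[J\cup\{v\}]$ are subdivisions of $K_4$, and any one vertex of a planar graph can be made outer. So $J$ is tame, which contradicts Lemma~\ref{lem:two}.
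\end{proof}

\subsection{From the Leaves to the Root}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an obstruction $\G$ has no $K_5$ minor or no $K_{3,3}$ minor. By Corollary~\ref{cor:planar}, it is not planar. We derive a contradiction by drawing it in the plane.

By Theorem~\ref{thm:wagner}, $\G$ is a spanning subgraph of a union of pieces $\G_i$ indexed by the nodes of a tree, in which the pieces containing any given vertex form a subtree. Each piece is a plane triangulation, $V_8$, or $K_5$. Neighboring pieces meet in an edge or a triangle, and only triangulations meet in triangles. We split triangulations along triangles that are not faces, so that every triangle of a planar piece bounds a face.

Root the tree. Let $T_i$ be the set of vertices that $\G_i$ shares with its parent, with $T_i=\varnothing$ at the root. If a child $j$ of $i$ has $T_j=T_i$, attach $j$ to the parent of $i$ instead. After finitely many such steps, this never occurs. Let $J_i$ be the set of vertices outside $T_i$ that lie in $\G_i$ or in one of its descendants. Then $N(J_i)\subseteq T_i$.

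We show, from the leaves upwards, that $\G[J_i\cup T_i]$ can be drawn in a disc with $T_i$ on the boundary. At the root, this says that $\G$ is planar.

Assume the assertion for all children $j$ of $i$. Every component of every $\G[J_j]$ is then a flat lobe. By Lemmas~\ref{lem:flat}, \ref{lem:two}, and~\ref{lem:three}, each of these lobes is of one of two types:
\begin{enumerate}
\item[(a)] a single vertex that subdivides an edge of $\G_i$ absent from $\G$;
\item[(b)] a flat lobe whose terminals form a triangle of $\G_i$ other than $T_i$.
\end{enumerate}
Moreover, no two of them have the same terminals, and type (b) occurs only if $\G_i$ is a triangulation.

\medskip
\nin{\bf Case 1:} $\G_i$ is a triangulation. Draw it on the sphere. Place each lobe of type (a) on its edge, and each lobe of type (b) in a face bounded by its triangle. If $T_i$ is a triangle, its face is still empty. If $T_i$ is an edge, that edge is still drawn, possibly subdivided. In both cases the vertices of $T_i$ lie on a common face. The drawing contains $\G[J_i\cup T_i]$, as required.

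\medskip
\nin{\bf Case 2:} $\G_i=K_5$. Let $uv$ be the edge $T_i$, or any edge of $\G_i$ if $i$ is the root. By Lemma~\ref{lem:k5}, one of the other nine edges of $\G_i$ is neither present in $\G$ nor subdivided by a lobe of type (a). Removing it from $K_5$ leaves a planar graph, and we continue as in Case~1.

\medskip
\nin{\bf Case 3:} $\G_i=V_8$. Each edge of $V_8$ lies on a $4$-cycle $(h,h+1,h+5,h+4)$. The other four vertices also form a $4$-cycle, and the edges between the two cycles form a matching. So we can choose such a $4$-cycle disjoint from $T_i$. Let $X$ consist of its vertices and the lobes of type (a) on its edges. Each of the four matching edges is present in $\G$, or subdivided, or missing. Hence the edges of $\G$ that leave $X$ form a matching. This contradicts (O3), so this case does not occur.

\medskip
The induction is complete, and $\G$ is planar, a contradiction.
\end{proof}

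\section{Computing Min-Ranks}\label{sec:comp}

Theorem~\ref{thm:main} transfers what is known about clique covers to min-ranks, over finite and infinite fields alike.

\begin{corollary}
Let $\F$ be any field, and let $\G$ be a graph of order $n$ with no $K_5$ minor or with no $K_{3,3}$ minor.
\begin{enumerate}
\item If $\G$ is triangle-free, then $\mr(\G)=n-\nu(\G)$, where $\nu(\G)$ is the size of a maximum matching. This value is computable in polynomial time.
\item In general, $\mr(\G)$ is computable in time $2^{O(\sqrt n)}$.
\item Given $\G$ and $r$, deciding whether $\mr(\G)\leq r$ is NP-complete, even for planar cubic graphs.
\end{enumerate}
\end{corollary}

\begin{proof}
The cliques of a triangle-free graph are vertices and edges, so $\cc(\G)=n-\nu(\G)$, and Edmonds' algorithm~\cite{E65} applies.

Graphs excluding a fixed minor have treewidth $O(\sqrt n)$~\cite{AST}, and a tree decomposition of such width can be found in time $2^{O(\sqrt n)}$~\cite{RS}. Every clique lies in a bag. So $\cc(\G)$ is computed by the standard dynamic program whose states record which vertices of a bag are already covered.

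Finally, the clique cover problem is in NP, and is NP-complete for planar cubic graphs~\cite{Cer}.
\end{proof}

The family in the first part is closed under induced subgraphs and can be recognized in polynomial time~\cite{RS}. It can therefore be added to the families that serve as pieces in the algorithms of Dau and Chee~\cite{DC}. It contains imperfect graphs of arbitrarily large treewidth.

\section{Open Problems}\label{sec:open}

\nin{\bf Open Problem I:} Does $\mr(\G)=\cc(\G)$ hold for all graphs with no $K_6$ minor? Natural first cases are the graphs of treewidth four and the graphs that become planar after deleting one vertex. Treewidth three is covered by Theorem~\ref{thm:main}, and treewidth five fails by Example~\ref{ex:fifteen}.

\medskip
\nin{\bf Open Problem II:} Is $\cc(\G)-\mr(\G)$ bounded by a function of the genus of $\G$?

\medskip
\nin{\bf Open Problem III:} Suppose that $\G$ has no $K_5$ minor and that each message consists of $t$ symbols. Is the length of an optimal linear code equal to the least number of cliques, with repetition, that cover every vertex $t$ times? Theorem~\ref{thm:main} is the case $t=1$.

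\begin{thebibliography}{99}

\bibitem{AST} N. Alon, P. Seymour, R. Thomas: A separator theorem for nonplanar graphs. J. Amer. Math. Soc. 3 (1990).

\bibitem{AK} F. Arbabjolfaei, Y.-H. Kim: Approximate capacity of index coding for some classes of graphs. arXiv:1602.02422 (2016).

\bibitem{Bar} F. Barahona: The max-cut problem on graphs not contractible to $K_5$. Oper. Res. Lett. 2 (1983).

\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, T. Kol: Index coding with side information. IEEE Trans. Inform. Theory 57 (2011).

\bibitem{B13} Y. Berliner: Index coding and clique cover on planar graphs. M.Sc. thesis, The Open University of Israel (2013).

\bibitem{BL} Y. Berliner, M. Langberg: Index coding with outerplanar side information. Proc. IEEE ISIT (2011).

\bibitem{BK} Y. Birk, T. Kol: Informed-source coding-on-demand (ISCOD) over broadcast channels. Proc. IEEE INFOCOM (1998).

\bibitem{Cer} M. R. Cerioli, L. Faria, T. O. Ferreira, C. A. J. Martinhon, F. Protti, B. Reed: Partition into cliques for cubic graphs: planar case, complexity and approximation. Discrete Appl. Math. 156 (2008).

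\bibitem{DC} S. H. Dau, Y. M. Chee: Polynomial time algorithm for min-ranks of graphs with simple tree structures. arXiv:1304.6832 (2013).

\bibitem{D} R. Diestel: Graph Theory, 5th edition. Springer (2017).

\bibitem{E65} J. Edmonds: Paths, trees, and flowers. Canad. J. Math. 17 (1965).

\bibitem{H78} W. Haemers: An upper bound for the Shannon capacity of a graph. Colloq. Math. Soc. J\'anos Bolyai 25 (1978).

\bibitem{H79} W. Haemers: On some problems of Lov\'asz concerning the Shannon capacity of a graph. IEEE Trans. Inform. Theory 25 (1979).

\bibitem{Hall} D. W. Hall: A note on primitive skew curves. Bull. Amer. Math. Soc. 49 (1943).

\bibitem{LS} E. Lubetzky, U. Stav: Nonlinear index coding outperforming the linear optimum. IEEE Trans. Inform. Theory 55 (2009).

\bibitem{MMV} A. Mazumdar, A. McGregor, S. Vorotnikova: Storage capacity as an information-theoretic vertex cover and the index coding rate. arXiv:1706.09197 (2017).

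\bibitem{P96} R. Peeters: Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica 16 (1996).

\bibitem{PW} S. A. Perles, O. Weinstein: Efficient algorithms for minrank and index coding for low-treewidth graphs. arXiv:2612.09939 (2026).

\bibitem{RS} N. Robertson, P. D. Seymour: Graph minors. XIII. The disjoint paths problem. J. Combin. Theory Ser. B 63 (1995).

\bibitem{T94} C. Thomassen: Every planar graph is 5-choosable. J. Combin. Theory Ser. B 62 (1994).

\bibitem{W1} K. Wagner: \"Uber eine Eigenschaft der ebenen Komplexe. Math. Ann. 114 (1937).

\bibitem{W2} K. Wagner: \"Uber eine Erweiterung eines Satzes von Kuratowski. Deutsche Math. 2 (1937).

\bibitem{YN} H. Yu, M. J. Neely: Duality codes and the integrality gap bound for index coding. arXiv:1307.2295 (2013).

\end{thebibliography}

\end{document}
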